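\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{abstract}
In this paper, we bound the safety that is lost when a network of partially-observed stochastic control systems (continuous-space POMDPs) is controlled locally. We consider linear subsystems on an arbitrary graph of bounded degree, bounded convex constraints on states and inputs, and independent nondegenerate Gaussian noises whose standard deviations are all of order $\sigma$. We assume that some linear estimators and feedback laws satisfy a small-gain type stability condition. Suppose that a centralized output feedback violates the constraints with probability $\delta\le1/2$. We prove that a local controller violates the constraints relaxed by $\epsilon$ with probability $O((\sigma/\epsilon)^2\delta)$, which is at most $\delta$ for all sufficiently large networks. The local controller adds to the linear law a function of the data within $R$ hops and $R$ time steps. Here $R$ is polynomial in $1/\epsilon$ and independent of the network size, the topology, the horizon and $\sigma$. For polyhedral constraints, such a controller and its certificate are given by a linear program whose size, for fixed $\epsilon$, is linear in the number of subsystems and in the horizon. For bounded noises and full observation, we show that a range of roughly $\sqrt{\log N}$ suffices for $N$ subsystems over a fixed horizon, and that a range of order $\log\log N$ can be necessary. We verify the stability condition for an adaptive cruise control model.
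\end{abstract}

\title[Local and Centralized Safety in Networks of POMDPs]{Local Controllers Match Centralized Safety up to a Small Margin in Small-Gain Networks of Linear Gaussian POMDPs with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Power grids, traffic networks and vehicle platoons consist of many noisy subsystems, and none of them may leave its safe set. When states are measured only partially, the safest controller solves a dynamic program over measures on the joint state space \cite{LO}. This is out of reach for a network. Even with full observation, linear dynamics and convex constraints, scalable methods restrict the controller, for instance to open-loop policies \cite{VO}.

Barrier functions \cite{PJP} avoid the dynamic program. Jahanshahi, Lavaei and Zamani \cite{JLZ} proposed to use them compositionally for networks of POMDPs. In their scheme each subsystem runs its own estimator, neighbouring estimators exchange their estimates, and small-gain conditions tie the local designs together. Recent work treats barrier functions under output feedback \cite{ZCY,JC} and local safety filters for networks \cite{Dal}. These methods give sufficient conditions. When they fail, one cannot tell whether the specification is infeasible or whether it needs a controller that sees the whole network.

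The price of locality is understood for additive costs. Optimal linear-quadratic controllers decay in space \cite{BPD,MJ}, and their truncations are nearly optimal on graphs of subexponential growth \cite{SLQ}. A related decay property is used for networked Markov decision processes in \cite{QWL}. Safety is harder, because one failure among all subsystems and times decides the outcome, and because the optimal controller is nonlinear and has no explicit form. The closest result we know for hard constraints concerns static, deterministic max-min linear programs. They have local approximation schemes on graphs of bounded growth, but not on general graphs of bounded degree \cite{FKMS}. An expander, for example, cannot be cut into small pieces with small boundaries.

We show that, for the architecture of \cite{JLZ} with linear dynamics, convex constraints and Gaussian noises, locality costs only an arbitrarily small margin. This holds on \emph{every} graph of bounded degree and over \emph{every} horizon. More precisely, under Assumptions \ref{as:1} and \ref{as:2} below, we add to the linear feedback law a correction whose range and memory do not depend on the network size. We compare the result with the best of all centralized, nonlinear, history-dependent controllers (Theorem \ref{thm:main}). For polyhedral constraints, one linear program of linear size returns the correction, a bound on its risk, and a limit on what any centralized controller can achieve (Theorem \ref{thm:lp}). To our knowledge, no such completeness result was available for compositional safety synthesis on general graphs. The noise law matters: for bounded noises the range may have to grow with the network, although under full observation a slow growth suffices (Theorem \ref{thm:bounded}).

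The proof does not cut the graph. We first use Talagrand's transportation inequality \cite{Tal}, following the coupling method of Marton \cite{Mar}, to replace the joint safety probability by a sum of convex local losses. Each subsystem then averages a centralized controller over a random resampling of the data, in which distant data are resampled more often. The main difficulty is to show that neighbours, which use different averages, agree with overwhelming probability. We deduce this from the analyticity of Markov semigroups in $L^p$ \cite{Ste,LP} and from the sparsity of large Gaussian values.

\section{Preliminaries and Problem Definition}
\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The distance $\dist(z,Z)$ from a point to a set refers to $\|\cdot\|$. For a random vector $X$, we put $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. We write $a_+=\max\{a,0\}$, and logarithms are natural.

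\subsection{Interconnected Linear POMDPs}
Consider a connected undirected graph on $\{1,\ldots,N\}$ with graph distance $\dd$, and a horizon $T_d$. Subsystem $i$ is
\begin{equation}\label{eq:sys}
\Sigma_i:\begin{cases}
x_i(k+1)=\sum_{j:\,\dd(i,j)\le1}A_{ij}x_j(k)+B_iu_i(k)+\varsigma_{1i}(k+1),\\
y_i(k)=C_ix_i(k)+\varsigma_{2i}(k),
\end{cases}
\end{equation}
with $x_i(0)=a_i+\varsigma_{1i}(0)$ for a known vector $a_i$. Symbols without the index $i$ denote the stacked vectors and matrices.

\begin{assumption}\label{as:1}
There are $M\ge1$ and $\sigma\in(0,1]$ such that:
\begin{itemize}
\item[(i)] the degrees of the graph, the dimensions of $x_i,u_i,y_i$, and the norms of $A_{ij},B_i,C_i$ are at most $M$;
\item[(ii)] the vectors $\varsigma_{1i}(k)$ and $\varsigma_{2i}(k)$ are independent, centered and Gaussian, with covariances between $\sigma^2I$ and $M\sigma^2I$.
\end{itemize}
\end{assumption}

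As in \cite{JLZ}, the estimators are interconnected along the same graph as the subsystems:
\begin{equation}\label{eq:est}
\hat x(k+1)=A\hat x(k)+Bu(k)+Lr(k),\qquad r(k)=y(k)-C\hat x(k),\qquad \hat x(0)=a.
\end{equation}
We call $r$ the \emph{residual}.

\begin{assumption}\label{as:2}
There are $\gamma\in(0,1)$ and gains $K,L$, whose blocks have norm at most $M$ and vanish when $\dd(i,j)>1$, such that $F=A-LC$ and $F=A+BK$ both satisfy
\[
\max\{\|F^k\|,\|(F^k)^T\|\}\le M\gamma^k\qquad\text{for all }k\ge0.
\]
\end{assumption}

\begin{remark}\label{rem:sg}
Assumption \ref{as:2} follows from a small-gain condition. For each of the two matrices $F$, equip the local state spaces with norms that are uniformly equivalent to $\|\cdot\|$, and let $g_{ij}$ be the induced norm of $F_{ij}$. If all row sums and all column sums of $(g_{ij})$ are at most $\gamma$, then the assumption holds after enlarging $M$. The open-loop subsystems may be unstable.
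\end{remark}

Throughout, a \emph{constant} is a positive number that depends only on $M$ and $\gamma$. The letter $c$ denotes a constant whose value may change from one occurrence to the next.

\subsection{Safety Specification}
A \emph{site} is a pair $v=(i,k)$ with $0\le k\le T_d$, and $n=N(T_d+1)$ is the number of sites. For a signal $\xi$ we write $\xi_v=\xi_i(k)$ and $\xi_{\le k}=[\xi(0);\ldots;\xi(k)]$. We put $\dd((i,k),(j,l))=\dd(i,j)+|k-l|$. A ball of radius $m$ then contains at most $D^m$ sites, where $D=M+3$.

For $v=(i,k)$, let $z_v$ collect the input $u_i(k)$ and the states $x_j(k)$ with $\dd(i,j)\le1$. Each site has a nonempty closed convex \emph{safe set} $Z_v$ contained in the unit ball of $\|\cdot\|$. For $\epsilon\ge0$, let
\[
\mathsf V_\epsilon=\#\{v:\dist(z_v,Z_v)>\epsilon\}
\]
be the number of violations by more than $\epsilon$. A \emph{centralized controller} is any sequence of Borel maps $y_{\le k}\mapsto u(k)$. The optimal safety probability is
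\[
P^\star=\sup\PP[\mathsf V_0=0],
\]
where the supremum is over all centralized controllers. Randomization does not increase $P^\star$, since one may condition on the random seed.

\begin{remark}
A violation by any one subsystem counts as a failure here, whereas the unsafe set in \cite{JLZ} is a product of local unsafe sets. We do not use the composition theorem of that paper, whose proof bounds the expectation of a maximum by a maximum of expectations. Local risks are added instead.
\end{remark}

\section{Local Controllers}
We now define the controllers that will be compared with the centralized optimum.

\begin{definition}
A controller is \emph{$R$-local} if it consists of the estimators \eqref{eq:est} and the law
\begin{equation}\label{eq:law}
u(k)=K\hat x(k)+q(k),
\end{equation}
where each correction $q_v$ is a Borel function of the residuals $r_w$ at the sites $w$ that satisfy $\dd(v,w)\le R$ and are not later than $v$.
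\end{definition}

Such a controller can be implemented with $R+O(1)$ rounds of exchanges between neighbours in each sampling period. The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There are constants $c_1,c_2$ with the following property. For every $\epsilon\in(0,1]$ there are an integer $R\le c_1\epsilon^{-c_1}$, depending only on $\epsilon,M,\gamma$, and an $R$-local controller such that
\begin{equation}\label{eq:main}
\PP[\mathsf V_\epsilon>0]\le\E\,\mathsf V_\epsilon\le c_2\,\frac{\sigma^2}{\epsilon^2}\log\frac1{P^\star}.
\end{equation}
\end{theorem}

When a centralized controller succeeds with probability at least $1/2$, the bound compares failure probabilities directly.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, suppose that $\delta^\star:=1-P^\star\le1/2$ and $n\ge2$. Then the same controller satisfies
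\[
\PP[\mathsf V_\epsilon>0]\le2c_2\frac{\sigma^2}{\epsilon^2}\,\delta^\star\le\frac{6c_2}{\epsilon^2\log n}\,\delta^\star .
\]
In particular, $\PP[\mathsf V_\epsilon>0]\le\delta^\star$ if $\sigma^2\le\epsilon^2/(2c_2)$ or if $\log n\ge6c_2/\epsilon^2$.
\end{corollary}

Both statements are proved in the Appendix.

\begin{remark}
The local controller is allowed the margin $\epsilon$ and the centralized one is not, which is why the factor in Corollary \ref{cor} can be smaller than one. To meet given constraints exactly, one applies the theorem to tightened sets. Inputs may then be saturated at their true limits, since this changes no trajectory with $\mathsf V_\epsilon=0$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} remains informative when $\sigma$ is fixed and $n\to\infty$, so that every controller eventually fails. If $P^\star=\ee^{-\lambda n}$, then the local controller has at most $c_2(\sigma/\epsilon)^2\lambda$ expected violations per subsystem and time step.
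\end{remark}

\section{Compositional Construction of Local Controllers}
In this section, we state the four steps that turn a centralized controller into a local one. Assumptions \ref{as:1} and \ref{as:2} are in force, and all proofs are in the Appendix.

The first step makes the closed loop affine in $q$ and whitens the residuals. Part (i) is the usual parametrization by residuals (cf. \cite{BBN}), and part (ii) uses the weighted norms of Combes and Thomas \cite{CT}. Let $e=x-\hat x$ and $Y_v=[e_v;r_v]$. A Borel map $r\mapsto q$ is \emph{causal} if $q(k)$ depends only on $r_{\le k}$.

\begin{lemma}\label{lem:form}
There is a constant $\mu$ such that the following hold.
\begin{itemize}
\item[(i)] The Gaussian vector $Y$ does not depend on the controller, and $c^{-1}\sigma^2I\preceq\Cov Y\preceq c\sigma^2I$. Centralized controllers correspond through \eqref{eq:law} to causal maps $r\mapsto q$. Moreover, $z=z^0+HY+Gq$ with a deterministic $z^0$, and for every site $v$,
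\begin{equation}\label{eq:HG}
\sum_w\big(\|H_{vw}\|+\|H_{wv}\|+\|G_{vw}\|+\|G_{wv}\|\big)\ee^{\mu\dd(v,w)}\le c.
\end{equation}
\item[(ii)] There is a matrix $W$ such that $\nu=Wr$ has covariance $\sigma^2I$, and $\nu_{\le k}$ and $r_{\le k}$ are linear functions of each other for every $k$. Moreover, $HY=S\nu+\zeta$ with $\zeta$ independent of $\nu$, and for every site $v$,
\begin{equation}\label{eq:WS}
\sum_w\big(\|W_{vw}\|^2+\|S_{vw}\|^2\big)\ee^{2\mu\dd(v,w)}\le c.
\end{equation}
\end{itemize}
\end{lemma}

An optimal controller may abandon all subsystems once one of them has failed. It is therefore unsuitable both for averaging and for a union bound. The second step replaces it by a centralized controller whose local losses have a small sum.

\begin{lemma}\label{lem:transport}
Let $P^\star>0$ and $h=\log(1/P^\star)$. Then
\begin{equation}\label{eq:floor}
h\ge n\,\ee^{-3/\sigma^2}.
\end{equation}
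Moreover, there are a constant $\Lambda$ and a causal map $q^1$ with $\|q^1\|\le\Lambda$ whose trajectory $z^1$ satisfies
\begin{equation}\label{eq:loss}
\sum_v\E\dist(z^1_v,Z_v)^2\le c\sigma^2h.
\end{equation}
\end{lemma}

The third step concerns an arbitrary finite family $\iota=(\iota_w)$ of independent random variables. Let $\mathsf E_w$ be the operator that integrates out $\iota_w$. For $t=(t_w)$, define
\[
\mathsf P_t=\prod_w\big(\mathsf E_w+\ee^{-t_w}(I-\mathsf E_w)\big).
\]
When $t_w\in(0,\infty]$, this operator keeps each $\iota_w$ with probability $\ee^{-t_w}$, resamples it otherwise, and takes the expectation.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$, and let $t_w,t'_w\in(0,\infty)$ satisfy $|\log(t'_w/t_w)|\le\beta$ for all $w$. Then every scalar $f\in L^p$ satisfies
\[
\|\mathsf P_tf-\mathsf P_{t'}f\|_{L^p}\le\beta\sqrt p\,\|f\|_{L^p}.
\]
\end{lemma}

The bound does not depend on the number of variables, although the two resampling procedures may be almost mutually singular. This allows us to treat graphs of exponential growth. In the last step, site $v$ uses the profile $t_w=\alpha\ee^{\beta\dd(v,w)}$ on a quantized version of $\nu$.

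\begin{proposition}\label{prop:local}
Let $p=4/\sigma^2$. There is a constant $\alpha_0$ such that, for every $\alpha\in(0,\alpha_0]$, there are $R\le c\alpha^{-c}$ and $\kappa\ge1$, depending only on $\alpha,M,\gamma$, with $\ee^{-\mu R}\le\alpha$ and the following property. For every causal $q^1$ with $\|q^1\|\le\Lambda$ and trajectory $z^1$, there are an $R$-local controller $q_v=\varphi_v(r)$ with trajectory $z$, and random vectors $\bar z_v$, such that for every $v$,
\begin{gather}
\E\dist(\bar z_v,Z_v)^2\le\E\dist(z^1_v,Z_v)^2,\qquad\|z_v-\bar z_v\|_{L^p}\le c\alpha,\label{eq:close}\\
\|\varphi_v\|\le\Lambda,\qquad\|\varphi_v(r)-\varphi_v(r')\|\le\kappa\sum_{w:\,\dd(v,w)\le R}\|r_w-r'_w\|.\label{eq:lip}
\end{gather}
\end{proposition}

\begin{remark}
Lemma \ref{lem:smooth} alone would need a range that grows as $\sigma\to0$. Once $\sigma^{-2}$ exceeds a suitable multiple of the range, however, almost all quantized values in a ball vanish, and a counting argument takes over. The two regimes overlap because Lemma \ref{lem:smooth} has the factor $\sqrt p$ rather than $p$.
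\end{remark}

\section{Computation of Local Controllers}
The preceding construction starts from a nearly optimal controller, which is not known. In this section, we obtain the same guarantee from the model alone.

Fix integers $R$ and $m$. Let $[\cdot]$ round each coordinate to the nearest point of $m^{-1}\mathbb Z\cap[-m,m]$. A \emph{table} $\tau_v$ assigns a vector of norm at most $\Lambda$ to each value of the rounded residuals $[r_w]$, where $\dd(v,w)\le R$ and $w$ is not later than $v$. A family $\tau=(\tau_v)$ defines the $R$-local controller $q_v=\tau_v([r])$. Put
\begin{align}
z^\tau_v&=z^0_v+\sum_{w:\,\dd(v,w)\le R}\big(H_{vw}[Y_w]+G_{vw}\tau_w([r])\big),\notag\\
\hat\delta(\tau)&=\sum_v\Big(\frac4\epsilon\,\E\big(\dist(z^\tau_v,Z_v)-\epsilon/2\big)_++\ee^{-4/\sigma^2}\Big).\label{eq:cert}
\end{align}
Each expectation in \eqref{eq:cert} is a finite sum over the values of $[Y]$ in a ball of radius $2R$. Its weights are Gaussian probabilities of boxes of bounded dimension, and they do not depend on $\tau$.

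\begin{theorem}\label{thm:lp}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There is a constant $c_3$ such that, for every $\epsilon\in(0,1]$, there are $R\le c_3\epsilon^{-c_3}$ and $m$, depending only on $\epsilon,M,\gamma$, with the following properties.
\begin{itemize}
\item[(i)] Every family of tables satisfies $\PP[\mathsf V_\epsilon>0]\le\E\,\mathsf V_\epsilon\le\hat\delta(\tau)$.
\item[(ii)] $\min_\tau\hat\delta(\tau)\le c_3(\sigma/\epsilon)^2\log(1/P^\star)$.
\item[(iii)] The function $\hat\delta$ is convex. If each $Z_v$ is given by at most $s$ linear inequalities, then minimizing $\hat\delta$ is a linear program with $O(n)$ variables and $O(sn)$ constraints. The implied factors depend only on $\epsilon,M,\gamma$.
\end{itemize}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
A large optimal value is also conclusive. By (ii), no centralized controller is safe with probability above $\exp(-\epsilon^2\min\hat\delta/(c_3\sigma^2))$. Our bound on the size per site is doubly exponential in a power of $1/\epsilon$. The theorem thus establishes the scaling in $N$ and $T_d$, and does not claim that these particular tables are practical.
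\end{remark}

\section{Networks with Bounded Noises}
We next show that the noise law cannot be arbitrary in Theorem \ref{thm:main}, even under full observation. In this section, we keep Assumptions \ref{as:1}(i) and \ref{as:2}, with $C=I$, $L=A$ and $\varsigma_2=0$. The vectors $\varsigma_{1i}(k)$ are independent and have arbitrary laws on the unit ball of $\|\cdot\|$. Then $r=e=\varsigma_1$.

\begin{theorem}\label{thm:bounded}
In this setting the following hold.
\begin{itemize}
\item[(i)] Let $\epsilon,\eta\in(0,1]$ and $\ell=2+\log(n/\eta)$. There is an $R$-local controller with $R\le c\epsilon^{-1}\sqrt\ell\log(\ell/\epsilon)$ such that
\[
\E\,\mathsf V_\epsilon\le c\epsilon^{-2}\log(1/P^\star)+\eta.
\]
\item[(ii)] There are $c_4>0$ and a sequence of networks with $N\to\infty$, $T_d=2$ and fixed $M,\gamma$, such that $P^\star\to1$, while $\PP[\mathsf V_{1/8}=0]\to0$ uniformly over all $R$-local controllers with $R\le c_4\log\log N$.
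\end{itemize}
\end{theorem}

The proof is given in the Appendix.

\section{Case Study}
We verify Assumption \ref{as:2} for the adaptive cruise control model of \cite{JLZ}. The state of vehicle $i$ consists of its gap and its velocity, and
\[
A_{ii}=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\quad
A_{i,i-1}=\begin{bmatrix}0&0.01\\0&0\end{bmatrix},\quad
B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}1&0\end{bmatrix}.
\]
We take the estimator gain $L_{ii}=[1.7;-0.72]$ of that paper. We also take the linear part of its second controller, namely $K_{ii}=[0.09,\,-1]$ and $K_{i,i-1}=[0,\,0.03]$.

The diagonal block of $A-LC$ has eigenvalues $0.1$ and $0.2$, with eigenvectors $[1;-0.8]$ and $[1;-0.9]$. In this basis, the coupling block has spectral norm $0.145$. The diagonal block of $A+BK$ has eigenvalues $0.9$ and $0.1$, with eigenvectors $[1;0.1]$ and $[1;0.9]$. In this basis, the coupling block has spectral norm below $0.041$. The row and column sums of the gains are thus at most $0.345$ and $0.941$, respectively. By Remark \ref{rem:sg}, Assumption \ref{as:2} holds with $\gamma=0.95$ and with $M$ independent of $N$.

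Suppose that the noises satisfy Assumption \ref{as:1}(ii). Require every gap to lie in $[0.5,3]$, every velocity in $[-1.5,2.5]$ and every input in $[-1,1]$. After dividing all signals by $3$, Theorems \ref{thm:main} and \ref{thm:lp} apply. For a given margin, one range therefore achieves \eqref{eq:main} for platoons of every length and over every horizon.

\section{Conclusions}
We compared local and centralized safety controllers for networks of linear Gaussian POMDPs with convex constraints and bounded degree. Under nondegenerate noises of comparable intensities and a small-gain type stability condition, a range that is polynomial in the inverse margin suffices, whatever the size, the topology and the horizon. For polyhedral constraints, the controllers and an additive certificate come from a linear program of linear size. We have not determined the best dependence of the range on the margin. For bounded noises, a gap remains between the two bounds of Theorem \ref{thm:bounded}.

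\section{Appendix}
We use two elementary facts repeatedly. First, a centered Gaussian scalar with standard deviation $s$ has $L^p$ norm at most $s\sqrt p$. For $p=4/\sigma^2$, a standard deviation $b\sigma$ therefore gives an $L^p$ norm of at most $2b$. Second, for $p\ge1$ and $b>0$,
\begin{equation}\label{eq:markov}
\|X\|_{L^p}\le b/\ee\quad\Longrightarrow\quad\PP[\|X\|>b]\le\ee^{-p}\quad\text{and}\quad\E(\|X\|-b)_+\le b\,\ee^{-p}.
\end{equation}

\begin{proof}\textbf{(Lemma \ref{lem:form})}
(i) Equations \eqref{eq:sys}, \eqref{eq:est} and \eqref{eq:law} give $e(0)=\varsigma_1(0)$ and
\begin{gather*}
e(k+1)=(A-LC)e(k)+\varsigma_1(k+1)-L\varsigma_2(k),\qquad r=Ce+\varsigma_2,\\
\hat x(k+1)=(A+BK)\hat x(k)+Bq(k)+Lr(k),\qquad x=\hat x+e,\qquad u=K\hat x+q.
\end{gather*}
The first line shows that $Y=J\varsigma$, where $\varsigma$ collects all noises and $J$ does not depend on the controller. The second line defines $z^0$, $H$ and $G$. For a given controller, induction on $k$ shows that $y_{\le k}$ and $r_{\le k}$ are Borel functions of each other. The same holds for a given causal map, which proves the correspondence.

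A block of $J$, $H$ or $G$ that links times $l\le k$ vanishes unless its two sites are within distance $2(k-l)+2$. By Assumption \ref{as:2}, the blocks with a given value of $k-l$ have row and column sums at most $c\gamma^{k-l}$. Choosing $\mu$ with $\gamma\ee^{2\mu}<1$ proves \eqref{eq:HG}, and the same bound for $J$. By Schur's test, the spectral norms of $J,H,G$ are at most $c$. Finally,
\[
\varsigma_2=r-Ce,\qquad\varsigma_1(k+1)=e(k+1)-Ae(k)+Lr(k),
\]
so $\|J^{-1}\|_2\le c$. The bounds on $\Cov Y$ follow.

(ii) Consider matrices whose rows and columns are attached to sites. For a function $\phi$ on sites, put $X_\phi=\ee^{\phi}X\ee^{-\phi}$, where $\ee^{\pm\phi}$ act diagonally. Call $X$ \emph{decaying} if there is a constant $\mu$ such that $\|X_\phi\|_2\le c$ for all real $\mu$-Lipschitz $\phi$. Submatrices, transposes and products of two decaying matrices are decaying. By Schur's test, $J$ and $H$ are decaying, and hence so is $\sigma^{-2}\Cov Y$.

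We claim that if $X$ is symmetric and decaying, and $b_1I\preceq X\preceq b_2I$ for constants $b_1,b_2$, then $X^{-1}$ and $X^{-1/2}$ are decaying. Let $\phi$ be $\mu$-Lipschitz. The entire function $\lambda\mapsto X_{\lambda\phi}$ is bounded by $c$ on the unit disc, since the imaginary part of $\lambda$ acts by a unitary conjugation. Schwarz's lemma gives $\|X_{\lambda\phi}-X\|_2\le c|\lambda|$ there. After decreasing $\mu$, we thus have $\|X_\phi-X\|_2\le b_1/2$, and so
\[
\|I-X_\phi/b_2\|_2\le1-b_1/(2b_2).
\]
Expanding $X^{-1}$ and $X^{-1/2}$ in powers of $I-X/b_2$, and conjugating each term by $\ee^\phi$, proves the claim.

Let $\Pi_k$ be the inverse of $\sigma^{-2}\Cov r_{\le k}$. Let $\Pi_k'$ consist of its rows at time $k$, and let $\Pi_k''$ be its diagonal block at time $k$. Define
\[
\nu(k)=(\Pi_k'')^{-1/2}\,\Pi_k'\,r_{\le k}.
\]
Since $\Cov(\Pi_kr_{\le k},r_{\le k})=\sigma^2I$, the vector $\nu(k)$ is independent of $r_{\le k-1}$. Since $\Cov(\Pi_k'r_{\le k})=\sigma^2\Pi_k''$, it has covariance $\sigma^2I$. The coefficient of $r(k)$ in $\nu(k)$ is the invertible matrix $(\Pi_k'')^{1/2}$. This defines $W$ and proves the first assertion.

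By the claim, the rows of $W$ at time $k$ form a decaying matrix, with constants independent of $k$. If $\phi$ is $(\mu/2)$-Lipschitz, then $(j,l)\mapsto\phi(j,l)+\mu l/2$ is $\mu$-Lipschitz. The block of $W_\phi$ linking times $l\le k$ therefore has spectral norm at most $c\ee^{-\mu(k-l)/2}$. Summing over $k-l$ shows that $W$ is decaying.

Now put $S=\sigma^{-2}H\Cov(Y,r)W^T$, which is decaying. The vector $\zeta=HY-S\nu$ is uncorrelated with $\nu$, and hence independent of it. Taking $\phi=-\mu\dd(v,\cdot)$ in the rows of $W_\phi$ and $S_\phi$ at site $v$ gives \eqref{eq:WS}. We keep the smallest of the finitely many values of $\mu$ that were used.
\end{proof}

\begin{proof}\textbf{(Lemma \ref{lem:transport})}
Fix a controller and condition on all noises before time $k$. The first coordinates of $x_1(k),\ldots,x_N(k)$ are then independent Gaussians with variances at least $\sigma^2$. Each lies outside $[-1,1]$ with probability at least
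\[
\sqrt{2/\pi}\,\ee^{-(1/\sigma+1)^2/2}\ge\ee^{-3/\sigma^2}.
\]
Hence $P^\star\le(1-\ee^{-3/\sigma^2})^n$, which proves \eqref{eq:floor}.

Since $h>0$, there is a causal map $q$ whose success set
\[
\mathcal A=\{Y:(z^0+HY+Gq(r))_v\in Z_v\text{ for all }v\}
\]
has probability at least $\ee^{-2h}$. Order the coordinates of $Y$ as $r(0),\ldots,r(T_d),e$. Write $Y=\Gamma g$, with $\Gamma$ lower triangular and $g$ standard Gaussian. The law $Q$ of $g$ conditioned on $Y\in\mathcal A$ has relative entropy at most $2h$ with respect to the law of $g$.

We use Talagrand's inequality in its triangular form \cite{Tal,BKM}. It states that there is a Borel map $\Theta$, whose $j$th component depends only on the first $j$ coordinates, such that $\Theta(g)$ has law $Q$ and $\E\|\Theta(g)-g\|_2^2$ is at most twice the relative entropy of $Q$. Let $Y'=\Gamma\Theta(g)$, with components $e'$ and $r'$. Then $Y'\in\mathcal A$ almost surely, $r'_{\le k}$ is a function of $r_{\le k}$, and
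\begin{equation}\label{eq:T2}
\E\|Y-Y'\|_2^2\le c\sigma^2h.
\end{equation}

The map $q'=q(r')$ is causal, and $z'=z^0+HY'+Gq'$ satisfies $z'_v\in Z_v$ for all $v$. Along this trajectory, $q'=u'-K(x'-e')$ with $\|u'\|\le1$ and $\|x'\|\le1$. Thus, for a constant $\Lambda_1$,
\[
\|q'_v\|\le\Lambda_1+\|(Ke)_v\|+\|(K(e'-e))_v\|.
\]
A centered Gaussian scalar $X$ with variance at most $s^2$ satisfies $\E(|X|-b)_+^2\le s^2\ee^{-b^2/(2s^2)}$ for $b\ge0$. Hence there is a constant $\Lambda_2$ such that
\[
\E(\|(Ke)_v\|-\Lambda_2)_+^2\le c\sigma^2\ee^{-3/\sigma^2}.
\]
Let $q^1$ be $q'$ with all coordinates clipped at $\Lambda=\Lambda_1+\Lambda_2$. Then
\[
\|q^1_v-q'_v\|\le(\|(Ke)_v\|-\Lambda_2)_++\|(K(e'-e))_v\|.
\]
By \eqref{eq:floor} and \eqref{eq:T2}, we get $\E\|q^1-q'\|_2^2\le c\sigma^2h$. Since $z^1-z'=H(Y-Y')+G(q^1-q')$, it follows that $\E\|z^1-z'\|_2^2\le c\sigma^2h$. This implies \eqref{eq:loss}.
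\end{proof}

\begin{proof}\textbf{(Lemma \ref{lem:smooth})}
We first show that, for one variable and complex $t$ with $|\arg t|\le1/\sqrt p$, the operator $\mathsf P_t$ is a contraction on complex $L^p$. This is a special case of \cite{LP}, and we include the short argument.

On $\mathbb C=\mathbb R^2$, the map $\mathcal J(b)=|b|^{p-2}b$ has a symmetric Jacobian with eigenvalues $|b|^{p-2}$ and $(p-1)|b|^{p-2}$. By Kantorovich's inequality, this Jacobian turns every vector by an angle of at most
\[
\arccos\big(2\sqrt{p-1}/p\big)\le\pi/2-1/\sqrt p.
\]
Integrating along a segment shows that $(b-b')\overline{(\mathcal J(b)-\mathcal J(b'))}$ lies in the convex sector $|\arg|\le\pi/2-1/\sqrt p$. For $s\ge0$, let $f_s=\mathsf P_{st}f$, and let $f'_s$ be an independent copy of $f_s$. Since $\partial_sf_s=-t(f_s-\E f_s)$,
\[
\partial_s\E|f_s|^p=-\frac p2\operatorname{Re}\Big(t\,\E\big[(f_s-f_s')\overline{(\mathcal J(f_s)-\mathcal J(f'_s))}\big]\Big)\le0.
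\]
This proves the contraction property. By Fubini's theorem, applied to one factor at a time, the multivariate operator $\mathsf P_t$ is a contraction whenever $|\arg t_w|\le1/\sqrt p$ for all $w$.

Now let $t_w(\lambda)=t_w\exp(\lambda\log(t'_w/t_w))$. The $L^p$-valued function $\lambda\mapsto\mathsf P_{t(\lambda)}f$ is entire. Its norm is at most $\|f\|_{L^p}$ on the strip $|\operatorname{Im}\lambda|\le1/(\beta\sqrt p)$. By Cauchy's estimate, its derivative on the real axis has norm at most $\beta\sqrt p\,\|f\|_{L^p}$. Integrating over $\lambda\in[0,1]$ completes the proof.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{prop:local})}
\emph{Step 1: parameters.} Put
\begin{gather*}
R_0=\lceil\mu^{-1}\log(1/\alpha)\rceil,\qquad\theta=\alpha D^{-R_0},\qquad\beta=\theta^8,\\
R_1=\lceil\theta^{-12}\rceil,\qquad R_2=\big\lceil\mu^{-1}\log\big(D^{R_1}/(\alpha\theta)\big)\big\rceil,\qquad R=R_1+R_2.
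\end{gather*}
Then $\theta\le\alpha$, $R\le c\alpha^{-c}$ and $\ee^{-\mu R}\le\alpha$. We take $\alpha_0<1$ so small that $\beta\le\mu$. Define $t^v_w=\alpha\ee^{\beta\dd(v,w)}$.

For an integer $j>R_1$, put $s=\beta j$. Then $s\ge\theta^{-4}$, so $\alpha\ge s^{-1/4}$ and $j\le s^3$. If $\alpha_0$ is small enough, this gives $\alpha\ee^{s}\ge j\log(2D)$. Consequently,
\begin{equation}\label{eq:tail}
\sum_{w:\,\dd(v,w)>R_1}\ee^{-t^v_w}\le\sum_{j>R_1}D^j(2D)^{-j}=2^{-R_1}\le\alpha.
\end{equation}

\emph{Step 2: the controller.} Let $U$ have the same dimension as $\nu$, with independent coordinates that are uniform on $[-1/4,1/4]$ and independent of $Y$. Let the \emph{symbol} $\iota_w$ be the nearest integer vector to $\nu_w/\theta+U_w$. The symbols are independent. Put $\bar\nu_w=\E[\nu_w\mid\iota_w]$ and $\lambda=\theta^2/(64\sigma^2)$. We use three properties.
\begin{itemize}
\item[(a)] $\|\nu_w-\bar\nu_w\|\le2\theta$, since both vectors are within $3\theta/4$ of $\theta\iota_w$.
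\item[(b)] $\PP[\iota_w\ne0]\le\PP[\|\nu_w\|\ge\theta/4]\le2M\ee^{-2\lambda}$.
\item[(c)] The conditional law of $\iota_w$ given $\nu_w$ is $(2M/\theta)$-Lipschitz in $\nu_w$ for the total variation distance.
\end{itemize}
Regard $q^1$ as a function of $\nu$, and let $f_v(\iota)=\E[q^1_v\mid\iota]$. This function is bounded by $\Lambda$. By independence, it does not depend on symbols later than $v$.

Let $\mathsf T_v=\mathsf P_{t^v}$. Let $\mathsf T^\circ_v$ be the same operator with $t^v_w$ replaced by $\infty$ whenever $\dd(v,w)>R_1$. Write $\E_U$ for integration over $U$, and define
\[
\psi_v(\nu)=\E_U\mathsf T^\circ_vf_v,\qquad\hat\nu_w=\sum_{w':\,\dd(w,w')\le R_2}W_{ww'}r_{w'},\qquad\varphi_v(r)=\psi_v(\hat\nu).
\]
The function $\psi_v$ is bounded by $\Lambda$, and it depends only on sites that are within distance $R_1$ of $v$ and not later than $v$. By (c), it is $(c/\theta)$-Lipschitz in the variable of each such site. The vector $\hat\nu_w$ uses no residual later than $w$. Hence $\varphi$ is $R$-local, and \eqref{eq:lip} holds with $\kappa=cD^{R_1}/\theta$.

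\emph{Step 3: the reference vector.} Fix $v$. Starting from $\nu$, draw $\iota$, resample it according to $\mathsf T_v$, and draw $\nu'$ from the conditional law of $\nu$ given the new symbols. Since $\zeta$ is independent of $\nu$, the pair $(\nu',\zeta)$ has the same law as $(\nu,\zeta)$. Regard $z^1_v$ as a function of $(\nu,\zeta)$, and define
\[
\bar z_v=\E[z^1_v(\nu',\zeta)\mid\nu,\zeta]=z^0_v+\zeta_v+\sum_wS_{vw}\ee^{-t^v_w}\E_U\bar\nu_w+\sum_wG_{vw}\E_U\mathsf T_vf_w.
\]
The first inequality in \eqref{eq:close} is Jensen's inequality for the convex function $\dist(\cdot,Z_v)^2$. The trajectory of the local controller satisfies $z_v-\bar z_v=X_1+\cdots+X_5$, where
\begin{gather*}
X_1=\sum_wS_{vw}(1-\ee^{-t^v_w})\nu_w,\qquad X_2=\sum_wS_{vw}\ee^{-t^v_w}(\nu_w-\E_U\bar\nu_w),\\
X_3=\sum_wG_{vw}\big(\psi_w(\hat\nu)-\psi_w(\nu)\big),\qquad X_4=\sum_wG_{vw}\E_U(\mathsf T^\circ_w-\mathsf T_w)f_w,\\
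X_5=\sum_wG_{vw}\E_U(\mathsf T_w-\mathsf T_v)f_w.
\end{gather*}
It remains to show that each term has $L^p$ norm at most $c\alpha$.

\emph{Step 4: the first four terms.} We have $1-\ee^{-t^v_w}\le\alpha\ee^{\mu\dd(v,w)}$. By \eqref{eq:WS}, the coordinates of $X_1$ are centered Gaussians with standard deviation at most $c\alpha\sigma$. Hence $\|X_1\|_{L^p}\le c\alpha$.

By (a), the terms of $X_2$ with $\dd(v,w)\le R_0$ contribute at most $c\theta D^{R_0}=c\alpha$. The other terms add up to $X-\E_U\E[X\mid\iota]$, where
\[
X=\sum_{w:\,\dd(v,w)>R_0}S_{vw}\ee^{-t^v_w}\nu_w.
\]
Conditional expectations are contractions on $L^p$. By \eqref{eq:WS}, this part thus has norm at most $2\|X\|_{L^p}\le c\ee^{-\mu R_0}\le c\alpha$.

By \eqref{eq:WS} and $\Cov r\preceq c\sigma^2I$, we have $\|\hat\nu_w-\nu_w\|_{L^p}\le c\ee^{-\mu R_2}$ for every $w$. The Lipschitz property of $\psi_w$ and \eqref{eq:HG} give
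\[
\|X_3\|_{L^p}\le c\theta^{-1}D^{R_1}\ee^{-\mu R_2}\le c\alpha.
\]

The resampling procedures of $\mathsf T_w$ and $\mathsf T_w^\circ$ agree unless the first keeps a symbol at distance greater than $R_1$ from $w$. By \eqref{eq:tail}, this has probability at most $\alpha$. Hence $\|X_4\|\le c\alpha$.

\emph{Step 5: agreement between neighbours.} We claim that, for adjacent sites $v,v'$ and any scalar function $f$ of the symbols with $|f|\le1$,
\begin{equation}\label{eq:agree}
\|(\mathsf T_v-\mathsf T_{v'})f\|_{L^p}\le c\alpha.
\end{equation}
Note that $|\log(t^{v'}_w/t^v_w)|\le\beta$ for all $w$, and that $p=256\lambda/\theta^2$.

Suppose first that $\ee^\lambda<2MD^{R_1+1}$. Then $p\le cR_1/\theta^2\le c\theta^{-14}$. Lemma \ref{lem:smooth} bounds the left side of \eqref{eq:agree} by $\beta\sqrt p\le c\theta\le c\alpha$.

Suppose now that $\ee^\lambda\ge2MD^{R_1+1}$. Let $\mathcal B$ be the ball of radius $R_1+1$ around $v$, and let $\Xi$ be the number of nonzero symbols in $\mathcal B$. By (b),
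\[
\sum_{w\in\mathcal B}\PP[\iota_w\ne0]\le\ee^{-\lambda}.
\]
Independence then gives $\E\,\ee^{\lambda\Xi}\le\ee$. Since $\Xi^p\le(p/\lambda)^p\ee^{\lambda\Xi}$, we obtain $\|\Xi\|_{L^p}\le2p/\lambda=512/\theta^2$.

Pass from $t^v$ to $t^{v'}$ one site at a time. The change caused by site $w$ is
\[
\big(\ee^{-t^{v'}_w}-\ee^{-t^{v}_w}\big)(I-\mathsf E_w)f^{(w)},
\]
for some function $f^{(w)}$ bounded by $1$. The function $(I-\mathsf E_w)f^{(w)}$ is bounded by $2$ everywhere, and by $2\PP[\iota_w\ne0]$ at points where $\iota_w=0$. The scalar factor is at most $\beta$ in absolute value. By \eqref{eq:tail}, its absolute values over $w\notin\mathcal B$ add up to at most $2\alpha$. Therefore
\[
|(\mathsf T_v-\mathsf T_{v'})f|\le2\beta(\Xi+1)+4\alpha.
\]
Since $\beta/\theta^2\le\alpha$, this proves \eqref{eq:agree} in the second case.

Apply \eqref{eq:agree} to the coordinates of $f_w/\Lambda$ along a shortest path from $v$ to $w$. With \eqref{eq:HG}, this gives
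\[
\|X_5\|_{L^p}\le c\alpha\sum_w\|G_{vw}\|\,\dd(v,w)\le c\alpha,
\]
which completes the proof.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:main} and Corollary \ref{cor})}
We may assume that $P^\star>0$. Apply Proposition \ref{prop:local} to the map $q^1$ of Lemma \ref{lem:transport}. Take $\alpha$ to be a small constant times $\epsilon$, so that $\|z_v-\bar z_v\|_{L^p}\le\epsilon/(2\ee)$. By Markov's inequality, \eqref{eq:close} and \eqref{eq:markov},
\[
\PP[\dist(z_v,Z_v)>\epsilon]\le\frac4{\epsilon^2}\E\dist(z^1_v,Z_v)^2+\ee^{-p}.
\]
Since $\ee^{-1/\sigma^2}\le\sigma^2$, inequality \eqref{eq:floor} gives
\begin{equation}\label{eq:absorb}
n\,\ee^{-p}\le\sigma^2h.
\end{equation}
Summing over $v$ and using \eqref{eq:loss} proves \eqref{eq:main}.

If $\delta^\star\le1/2$, then $h\le2\delta^\star\le1$. In that case \eqref{eq:floor} also gives $\sigma^2\le3/\log n$, and the corollary follows.
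\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:lp})}
Let $\alpha$ be a small constant times $\epsilon$. Take $p$, $R$ and $\kappa$ from Proposition \ref{prop:local}, and put $m=\lceil\kappa D^R/\alpha\rceil$. Every real $b$ satisfies $|b-[b]|\le(1+b^2)/m$. Since $\|Y_w\|_{L^{2p}}\le c$, it follows that
\begin{equation}\label{eq:round}
\|Y_w-[Y_w]\|_{L^p}\le c/m.
\end{equation}
By \eqref{eq:HG} and \eqref{eq:round}, the true trajectory $z$ of any family of tables satisfies
\begin{equation}\label{eq:table}
\|z_v-z_v^\tau\|_{L^p}\le c/m+c\ee^{-\mu R}\le c\alpha.
\end{equation}

(i) If $\dist(z_v,Z_v)>\epsilon$, then $\dist(z_v^\tau,Z_v)>3\epsilon/4$ or $\|z_v-z^\tau_v\|>\epsilon/4$. By Markov's inequality, \eqref{eq:table} and \eqref{eq:markov}, the probabilities of these events are bounded by the two terms for $v$ in \eqref{eq:cert}.

(ii) Assume that $P^\star>0$. Let $\varphi$ and $\bar z$ be obtained from Lemma \ref{lem:transport} and Proposition \ref{prop:local}, and let $\tau_v$ be the restriction of $\varphi_v$ to the grid. By \eqref{eq:lip} and \eqref{eq:round},
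\[
\|\varphi_v(r)-\tau_v([r])\|_{L^p}\le c\kappa D^R/m\le c\alpha.
\]
Together with \eqref{eq:HG}, \eqref{eq:close} and \eqref{eq:table}, this gives $\|z^\tau_v-\bar z_v\|_{L^p}\le c\alpha\le\epsilon/(4\ee)$. Since $(b-\epsilon/4)_+\le b^2/\epsilon$,
\[
\big(\dist(z^\tau_v,Z_v)-\epsilon/2\big)_+\le\epsilon^{-1}\dist(\bar z_v,Z_v)^2+\big(\|z_v^\tau-\bar z_v\|-\epsilon/4\big)_+.
\]
Taking expectations and using \eqref{eq:loss}, \eqref{eq:close} and \eqref{eq:markov}, we get $\hat\delta(\tau)\le c\sigma^2h/\epsilon^2+2n\ee^{-p}$. Now \eqref{eq:absorb} proves (ii).

(iii) The number of values of $[Y]$ in a ball of radius $2R$ is at most $(2m^2+1)^{2MD^{2R}}$. For each value, $z^\tau_v$ is affine in the table entries, so $\hat\delta$ is convex. For each site and each value, introduce a point $z'\in Z_v$ and a scalar $b\ge0$ with $\|z_v^\tau-z'\|\le\epsilon/2+b$. Minimizing the probability-weighted sum of these scalars is the required linear program.
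\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:bounded})}
(i) The derivation of \eqref{eq:HG} does not use the noise law. Since $e=r$, we can write $z=z^0+\tilde Hr+Gq$, where $\tilde H$ also satisfies \eqref{eq:HG}. We may assume that $P^\star>0$. Fix a causal map $q$ with success probability $\ee^{-h'}>0$, and let $Q$ be the law of $r$ conditioned on success.

We construct $r'$ with law $Q$ by Marton's coupling \cite{Mar}, visiting the sites in an order compatible with time. Let $g_w$ be the density, with respect to the law of $r_w$, of the conditional law under $Q$ of coordinate $w$ given the values of $r'$ already constructed. Set $r'_w=r_w$ with probability $\min\{1,g_w(r_w)\}$. Otherwise, draw $r'_w$ from the density proportional to $(g_w-1)_+$. For $b\ge0$ we have $(1-b)_+^2\le2(b\log b-b+1)$. Jensen's inequality and the chain rule for relative entropy therefore give
\[
\sum_w\E\big[\PP[r'_w\ne r_w\mid r]^2\big]\le\sum_w\E(1-g_w(r_w))_+^2\le2h'.
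\]
The trajectory $z'=z^0+\tilde Hr'+Gq(r')$ is safe and $\|r'\|\le1$, so $\|q(r')\|\le c$. The map $q^1=\E[q(r')\mid r]$ is thus causal and bounded by $c$. By convexity, $\E[z'_v\mid r]\in Z_v$. Also $z^1-\E[z'\mid r]=\tilde H\,\E[r-r'\mid r]$. Hence
\[
\sum_v\E\dist(z^1_v,Z_v)^2\le ch'.
\]

Let $\alpha$ be a small constant times $\epsilon$, and put
\[
p=\ell,\qquad\beta=\alpha/\sqrt p,\qquad R=\lceil6\beta^{-1}\log(1/\beta)\rceil.
\]
For $j>R$ and $s=\beta j$, we have $\ee^s\ge s\ee^{s/2}\ge s\beta^{-3}$, so $\alpha\ee^s\ge j/\beta\ge j\log(2D)$. Thus \eqref{eq:tail} holds with $R_1=R$. Define $\mathsf T_v$ and $\mathsf T_v^\circ$ as before, with $\iota=r$. Take the controller $q_v=\mathsf T^\circ_vq^1_v$, and put $\bar z_v=\mathsf T_vz^1_v$. Jensen's inequality gives the first inequality in \eqref{eq:close}, and
\[
z_v-\bar z_v=\sum_w\tilde H_{vw}(1-\ee^{-t^v_w})(r_w-\E r_w)+\sum_wG_{vw}(\mathsf T_w^\circ-\mathsf T_v)q^1_w.
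\]
The first sum is bounded by $c\alpha$. By \eqref{eq:tail} and Lemma \ref{lem:smooth}, the second has $L^p$ norm at most $c(\alpha+\beta\sqrt p)\le c\alpha$. As in the proof of Theorem \ref{thm:main}, we obtain
\[
\E\,\mathsf V_\epsilon\le c\epsilon^{-2}h'+n\ee^{-p}\le c\epsilon^{-2}h'+\eta/2.
\]
Choosing $h'$ close enough to $\log(1/P^\star)$ proves (i).

(ii) For some fixed $\Delta$, there are arbitrarily large $\Delta$-regular graphs in which every vertex set $\mathcal S$ has at least $\min\{|\mathcal S|,N-|\mathcal S|\}$ outgoing edges \cite{HLW}. On such a graph, let $x_i$ consist of scalars $b_i,b'_i,o_i$ and one scalar $f_{ij}$ for each neighbour $j$. The dynamics are
\begin{gather*}
b_i(k+1)=0,\qquad b_i'(k+1)=b_i(k),\qquad f_{ij}(k+1)=u_{ij}(k),\\
o_i(k+1)=b'_i(k)-\sum_{j:\,\dd(i,j)=1}\big(f_{ij}(k)-f_{ji}(k)\big).
\end{gather*}
The only noises are the initial loads $b_i(0)$, which are independent and uniform on $\{-1/2,1/2\}$. All other initial states are zero. Safety means that all states and inputs lie in $[-1,1]$ and that $|o_i|\le1/8$. Since $A^3=0$, Assumption \ref{as:2} holds with $K=0$ and fixed $M,\gamma$.

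Let $\bar b$ be the average initial load. For every vertex set $\mathcal S$,
\[
\Big|\sum_{i\in\mathcal S}(b_i(0)-\bar b)\Big|\le\min\{|\mathcal S|,N-|\mathcal S|\}.
\]
By the max-flow min-cut theorem, there is a flow of size at most $1$ on each edge with divergence $b_i(0)-\bar b$. A centralized controller applies this flow at time $0$, and zero inputs afterwards. It obtains $o_i(2)=\bar b$ for all $i$. Hoeffding's inequality gives $P^\star\ge1-2\ee^{-N/32}$.

Now fix an $R$-local controller, and consider the outcome in which all loads equal $1/2$. Clip its inputs at $9/8$, and let $\tilde o_i$ be the resulting values of $o_i(2)$. They are bounded by $c$ and add up to $N/2$. Hence $\tilde o_i>1/4$ for at least $N/c$ indices $i$. For each of these, either $o_i(2)>1/4$ without clipping, or an input of $i$ or of a neighbour exceeds $9/8$ in absolute value. The same violation occurs whenever all loads within distance $R+1$ of $i$ equal $1/2$.

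Among these indices, choose at least $N/(cD^{2R+2})$ whose balls of radius $R+1$ are disjoint. The corresponding events are independent, and each has probability at least $2^{-D^{R+1}}$. If $D^{R+1}\le\frac12\log_2N$, then
\[
\PP[\mathsf V_{1/8}=0]\le\exp\big(-\sqrt N/(c\log^2N)\big)\to0.
\]
For large $N$, this covers all $R\le c_4\log\log N$ with $c_4=1/(2\log D)$.
\end{proof}

\end{document}
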